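# On the Stability Exponent of Empirical Risk Minimization and the Shape of the Set of Risk Minimizers

Claude

*Autonomous unpublished manuscript*

*Abstract*—Rubinstein and Simma, settling a conjecture of Kutin and Niyogi, showed that on a finite space of classifiers with multiple risk minimizers, replacing one of $m$ training examples changes the loss of Empirical Risk Minimization (ERM) with probability $\Theta(m^{-1/2})$. This paper determines how far the lower bound extends to infinite spaces with bounded real losses, where ERM may drift between minimizers instead of jumping. The deciding property is convexity of the set of optimal loss functions. To each non-convex set we attach an integer $\kappa$, at most one more than its topological dimension. Given uniform convergence at the parametric rate, we prove that ERM jumps with probability $\Omega(m^{-\kappa/2})$. This exponent is attained by approximate ERM in every problem meeting a compactness condition, and by exact ERM on spheres and in principal component analysis. In contrast, every compact convex set is, after rescaling, the set of optimal losses of a problem on which exact ERM is uniformly stable.

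## I. Introduction

The use of stability to explain generalization goes back to Devroye and Wagner [8], and was developed further by Bousquet and Elisseeff [4]. Kutin and Niyogi [15] measured stability by two numbers: replacing an example should change the loss by more than $\beta$ with probability at most $\delta$. For ERM on a finite space with a unique risk minimizer they obtained exponentially small $\delta$. Rubinstein and Simma [17] confirmed their conjecture that a second minimizer forces $\delta=\Omega(m^{-1/2})$, and gave a matching upper bound. We show that this is the first in a sequence of rates $m^{-1/2},m^{-1},m^{-3/2},\ldots$, selected by the shape of the set of optimal loss functions. A lower bound holds whenever that set is non-convex (Theorem 3.3), its exponent cannot be improved (Theorem 4.2 and Corollary 4.4), and convex sets admit no such bound (Theorem 5.2). A nonempty finite set is convex only when it is a singleton, which explains the role of uniqueness in the finite theory.

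Continua of risk minimizers arise whenever a problem has a continuous symmetry that its solutions do not share. Familiar cases are the mean of directional data and the leading principal component under a repeated eigenvalue. There ERM moves slightly with almost every change to the sample, and what matters is how often it moves far. For isotropic principal component analysis the answer is $\Theta(m^{-1})$ over the reals and $\Theta(m^{-3/2})$ over the complex numbers.

For infinite spaces, Caponnetto and Rakhlin [5] proved that large jumps become unlikely over Donsker classes, and Kur, Putterman and Rakhlin [14] obtained related upper bounds for least squares. The closest work on lower bounds is that of Ellis [9]. He uses homology to bound the size of the set of data sets at which a procedure is singular, with applications to plane fitting and to location on spheres. The idea that topology forces instability is due to that line of work. There, however, the sample size is fixed and the data are perturbed continuously. We obtain rates in $m$ under replacement of an example, for arbitrary distributions, including discrete ones. Topological arguments also limit replicability [7], and non-uniqueness limits the estimation of Fréchet means [12]. In those results the hard distribution may depend on the algorithm, whereas here it is fixed.

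## II. Preliminaries

We use the notation of [17] with the real-valued losses of [15]. $D$ is a distribution on an *example space* $\mathcal Z$, $\mathcal H$ is a *hypothesis space*, and $\ell:\mathcal H\times\mathcal Z\to[0,1]$ is a *loss*. The *risk* of $h$ is $\mathrm R_D(h)=\mathbb E\,\ell(h,Z)$, and $\mathrm R_s(h)$ is its average loss on $s\in\mathcal Z^m$. A *learning algorithm* maps $s$ to $f_s\in\mathcal H$. Replacing the $i$th example of $s$ by $u$ gives $s^{i,u}$. Throughout, $(S,U)\sim D^{m+1}$, and algorithms and suprema are assumed measurable.

Write $\ell_h=\ell(h,\cdot)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(D)$. We assume that $\mathcal L=\{\ell_h:h\in\mathcal H\}$ is compact in $L^2(D)$. This holds, for instance, if $\mathcal H$ is a compact metric space and $\ell$ is continuous in $h$. Let $\mathrm R^\star$ be the minimum risk, $\mathcal H^\star$ the set of risk minimizers, and $\mathcal L^\star=\{\ell_h:h\in\mathcal H^\star\}$. By compactness, for each $\gamma>0$ there is $\zeta>0$ such that

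$$\mathrm R_D(h)\le \mathrm R^\star+\zeta\quad\Longrightarrow\quad \operatorname{dist}(\ell_h,\mathcal L^\star)\le\gamma .\tag{1}$$

The rate of uniform convergence is

$$r_m=\max\Big\{m^{-1/2},\ \mathbb E\sup_{h\in\mathcal H}|\mathrm R_S(h)-\mathrm R_D(h)|\Big\}.$$

*Definition 2.1:* An algorithm is *$(\beta,\delta)$-CV-stable* if $\delta\ge\delta_m(\beta)$, where

$$\delta_m(\beta)=\max_{i\in[m]}\Pr\big(|\ell(f_S,U)-\ell(f_{S^{i,U}},U)|>\beta\big).$$

It is *uniformly $\beta$-stable* if $|\ell(f_s,z)-\ell(f_{s^{i,u}},z)|\le\beta$ for all $s,i,u,z$.

*Definition 2.2:* An algorithm has *slack* $a_m$ if $\mathrm R_s(f_s)\le\inf_h\mathrm R_s(h)+a_m$ for all $s\in\mathcal Z^m$. It implements ERM if it has slack zero.

Our exponent records whether linear functionals can be minimized over $\mathcal L^\star$ in a continuous way. For $u\in L^2(D)$ and $\eta\ge0$ let

$$M_\eta(u)=\Big\{g\in\mathcal L^\star:\langle u,g\rangle\le\min_{g'\in\mathcal L^\star}\langle u,g'\rangle+\eta\Big\}.$$

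Since $\mathcal L^\star$ has diameter at most one,

$$M_\eta(u)\subseteq M_{\eta+\|u-u'\|}(u').\tag{2}$$

*Definition 2.3:* Let $P$ be a compact polyhedron, that is, a space homeomorphic to a finite simplicial complex, and let $\psi:P\to L^2(D)$ be continuous. An *$\eta$-selection* for $\psi$ is a continuous $F:P\to L^2(D)$ with $\operatorname{dist}(F(x),M_\eta(\psi(x)))\le\eta$ for all $x$. The *index* $\kappa$ of $\mathcal L^\star$ is the least dimension of a $P$ on which some $\psi$ has no $\eta$-selection for some $\eta>0$. If there is no such $P$, then $\kappa=\infty$.

Clearly $\kappa\ge1$. The known results for finite spaces are as follows.

*Theorem 2.4 ([15], [17]):* Let $\mathcal H$ be a finite set of classifiers, no two almost surely equal, with the 0-1 loss. ERM has $\delta_m(0)=\exp(-\Omega(m))$ if $|\mathcal H^\star|=1$, and $\delta_m(0)=\Theta(m^{-1/2})$ otherwise.

Part of the lower bound extends at once. If $h_1,h_2\in\mathcal H^\star$ have different losses in $L^2(D)$ and ERM is $(\beta,\delta)$-CV-stable, then [15, Lemma 4.2] and the central limit theorem give

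$$\beta+\delta\ \ge\ \mathbb E[\mathrm R_D(f_S)-\mathrm R_S(f_S)]\ \ge\ \tfrac12\mathbb E|\mathrm R_S(h_1)-\mathrm R_S(h_2)|=\Omega(m^{-1/2}).\tag{3}$$

This suffices for the 0-1 loss, where every $\beta<1$ is equivalent to $\beta=0$. For real losses it says nothing about $\delta$ once $\beta$ exceeds a constant multiple of $m^{-1/2}$. The question is how small $\delta$ can then be.

## III. Classes with Non-Convex Sets of Risk Minimizers

We begin by relating the index to geometry. The convex case below is Cellina's approximate selection argument [6], and its converse is in the spirit of Aumann's topological characterization of convexity [1].

*Lemma 3.1:* The index has the following properties.

1. $\kappa<\infty$ if and only if $\mathcal L^\star$ is not convex.
2. If $\mathcal L^\star$ is not convex and has covering dimension $n$, then $\kappa\le n+1$.
3. Suppose that all members of $\mathcal L^\star$ have the same norm. Let $\mathcal C=\{g\in\mathcal L^\star:\langle u,g\rangle\le b\}$ for some $u$ and $b$, possibly $\mathcal C=\mathcal L^\star$. If a continuous $\omega:\mathbb S^j\to\mathcal C$ fails to be null-homotopic in some neighborhood of $\mathcal C$ in $L^2(D)$, then $\kappa\le j+1$.

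*Proof:* Suppose that $\mathcal L^\star$ is convex. Triangulate $P$ so that $\psi$ varies by at most $\eta$ on each simplex. Choose $F(v)\in M_0(\psi(v))$ at each vertex $v$ and interpolate linearly. By (2) and convexity, $F(x)\in M_\eta(\psi(x))$. Hence $\kappa=\infty$.

For the converse we use the following claim. Let $V\ne\{0\}$ be a finite-dimensional subspace with orthogonal projection $\pi$, and let $p$ be interior to $\operatorname{conv}(\pi\mathcal L^\star)$ in $V$. If $\pi$ can be uniformly approximated on $\mathcal L^\star$ by continuous maps into $V\setminus\{p\}$, then $\kappa\le\dim V$.

To prove the claim, choose $\epsilon>0$ so that the closed ball of radius $3\epsilon$ about $p$ lies in $\operatorname{conv}(\pi\mathcal L^\star)$. Take an approximation $q$ within $\epsilon$ of $\pi$, and extend it continuously to $L^2(D)$ by Tietze's theorem. For some $0<\eta<\epsilon/2$ we have $q\ne p$ and $\|q-\pi\|\le2\epsilon$ on the closed $\eta$-neighborhood of $\mathcal L^\star$. Suppose that $F$ is an $\eta$-selection for the inclusion of the unit ball of $V$. For $\|x\|=1$,

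$$\langle x,q(F(x))-p\rangle\le\min_{g\in\mathcal L^\star}\langle x,g-p\rangle+2\eta+2\epsilon\le2\eta-\epsilon<0 .$$

The map $x\mapsto(q(F(x))-p)/\|q(F(x))-p\|$ of the ball therefore has no fixed point, contradicting Brouwer's theorem.

Now suppose that a convex combination $c$ of two members of $\mathcal L^\star$ lies at distance $d>0$ from $\mathcal L^\star$. Let $\mathcal N\subseteq\mathcal L^\star$ be a finite $d/2$-net containing those two members, and let $V$ be spanned by the differences of points of $\mathcal N$. Then $\operatorname{conv}(\pi\mathcal L^\star)$ has nonempty interior in $V$ and contains $\pi c$. If $g\in\mathcal L^\star$ is within $d/2$ of $g'\in\mathcal N$, then $g'-c\in V$, so

$$\|\pi(g-c)\|\ge\|g'-c\|-d/2\ge d/2 .$$

Thus some interior point $p$ near $\pi c$ lies outside $\pi\mathcal L^\star$. The claim applies with $q=\pi$, proving part 1.

If this $V$ has dimension at most $n+1$, part 2 follows. Otherwise replace $\mathcal N$ by $n+2$ of its points that are affinely independent, and take any interior $p$. By [13, Theorem VI.1], a continuous map from a compact metric space of dimension at most $n$ into $\mathbb R^{n+1}$ can be uniformly approximated by maps omitting any given point. The claim again applies.

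For part 3, define $\psi(tx)=(1-t)u-t\omega(x)$ on the $(j+1)$-ball, where $t\in[0,1]$ and $x\in\mathbb S^j$. Comparing $g\in M_\eta(\psi(tx))$ with $\omega(x)$, and using $\|g\|=\|\omega(x)\|$, gives

$$(1-t)\langle u,g-\omega(x)\rangle+\tfrac t2\|g-\omega(x)\|^2\le\eta .$$

Hence either $\langle u,g\rangle\le b+2\eta$ or $\|g-\omega(x)\|\le2\sqrt\eta$. By compactness, for small $\eta$ any $\eta$-selection maps the ball into the given neighborhood of $\mathcal C$. On the boundary it is within $\eta+\sqrt{2\eta}$ of $\omega$, so straight segments complete a null-homotopy of $\omega$. This is a contradiction. $\square$

The norms in part 3 are equal when $\mathcal L^\star$ is an orbit of symmetries of $D$. Taking $j=0$ then shows that $\kappa=1$ unless every closed half-space meets $\mathcal L^\star$ in a connected set, which is Banchoff's two-piece property [2].

Next we arrange samples in a grid. Neighbors differ in one example, and moving across the grid tilts the empirical risk in prescribed directions.

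*Lemma 3.2:* Let $\varphi_1,\ldots,\varphi_K:\mathcal Z\to[-1,1]$ have mean zero, and write $\varphi_t=\sum_jt_j\varphi_j$. Let $n=\lfloor m/(2K)\rfloor$, let $1\le T\le n/4$ be an integer, and let $Q=\{0,\ldots,2T\}^K$. There are jointly distributed samples $S(t)\in\mathcal Z^m$, $t\in Q$, with the following properties.

1. With probability at least $1/2$, for all $t\in Q$ and $h\in\mathcal H$,
$$\big|m\mathrm R_{S(t)}(h)-m\mathrm R_D(h)-2\langle\varphi_t,\ell_h\rangle\big|\le66K^2mr_m.\tag{4}$$
2. For any measurable set $J$ of pairs of samples, the expected number of edges $(t,t+e_j)$ of $Q$ with $(S(t),S(t+e_j))\in J$ is at most
$$8K(2\sqrt n)^Ke^{8KT^2/n}\max_i\Pr\big((S,S^{i,U})\in J\big).\tag{5}$$

*Proof:* Let $D_j^\pm$ have density $1\pm\varphi_j$ with respect to $D$, so that $D$ is the equal mixture of $D_j^+$ and $D_j^-$. Take disjoint blocks $B_1,\ldots,B_K\subseteq[m]$ of size $2n$, and order each uniformly at random. For $i\in B_j$ draw $Z_i^+\sim D_j^+$ and $Z_i^-\sim D_j^-$. Fill the fewer than $2K$ remaining positions from $D$. All these choices are independent. The sample $S(t)$ uses $Z_i^+$ at the first $n+t_j$ positions of $B_j$, and $Z_i^-$ at the other positions of $B_j$.

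For i.i.d. examples $Z_i\sim D_j^\pm$ put

$$\Delta^\pm(k)=\sup_h\Big|\sum_{i\le k}\big(\ell_h(Z_i)-\mathrm R_D(h)\mp\langle\varphi_j,\ell_h\rangle\big)\Big|.$$

To bound its mean, generate a sample from $D^m$ by drawing fair signs $\sigma_i$ and then $Z_i\sim D_j^{\sigma_i}$. We have

$$\mathbb E\sup_h\Big|\sum_{i\le m}\big(\ell_h(Z_i)-\mathrm R_D(h)-\sigma_i\langle\varphi_j,\ell_h\rangle\big)\Big|\le mr_m+\sqrt m\le2mr_m .$$

With probability at least $1/2$ there are $n$ or more plus signs. Given such signs, Jensen's inequality bounds the conditional mean of the supremum below by $\mathbb E\Delta^+(n)$. The same holds for minus signs. Thus $\mathbb E\Delta^\pm(n)\le4mr_m$, and so $\mathbb E\Delta^\pm(2n)\le8mr_m$. As $\Delta^\pm$ is a submartingale, Doob's inequality gives

$$\Pr\Big(\max_{k\le2n}\Delta^\pm(k)>32Kmr_m\Big)\le\frac1{4K}.$$

Apply this in each block to the $Z_i^+$ in order and to the $Z_i^-$ in reverse order. A union bound proves (4), since the remaining positions contribute at most $2K$.

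For part 2, fix $j$ and consider a second experiment. Give every position in every block $B_l$ a fair sign $\sigma_i$, draw its example from $D_l^{\sigma_i}$, and fill the remaining positions from $D$. Draw $I$ uniformly from $B_j$, and draw $U\sim D_j^{\sigma}$ with a fresh fair sign $\sigma$. The resulting $(S,U)$ has law $D^{m+1}$ and is independent of $I$.

Let $\mathscr E_t$ be the event that each $B_l$ has $n+t_l$ plus signs, $\sigma_I=-1$ and $\sigma=+1$. These events are disjoint. Given $\mathscr E_t$, the pair $(S,S^{I,U})$ has the law of $(S(t),S(t+e_j))$. For $0\le k\le n/2$,

$$\binom{2n}{n+k}4^{-n}=\binom{2n}{n}4^{-n}\prod_{l=1}^k\Big(1-\frac{2l-1}{n+l}\Big)\ge\frac{e^{-2k^2/n}}{2\sqrt n},$$

because $1-x\ge e^{-2x}$ on $[0,2/3]$. Therefore

$$\Pr(\mathscr E_t)=\frac{n-t_j}{4n}\prod_{l=1}^K\binom{2n}{n+t_l}4^{-n}\ge\frac{e^{-8KT^2/n}}{8(2\sqrt n)^K}.$$

Finally,

$$\max_i\Pr\big((S,S^{i,U})\in J\big)\ge\sum_t\Pr(\mathscr E_t)\Pr\big((S(t),S(t+e_j))\in J\big),$$

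where the sum is over edges in direction $j$. Summing over $j$ gives (5). $\square$

*Theorem 3.3:* Let $\mathcal L^\star$ be non-convex, with index $\kappa$. There are $\beta,c,C>0$, depending only on $\mathcal L^\star$ and $D$, for which the following holds. If $\rho_m=r_m+a_m\to0$, then for all large $m$ every algorithm with slack $a_m$ has

$$\delta_m(\beta)\ge c\,m^{-\kappa/2}\exp(-Cm\rho_m^2).$$

In particular, $\delta_m(\beta)$ is never exponentially small, and it is $\Omega(m^{-\kappa/2})$ when $\rho_m=\mathrm O(m^{-1/2})$.

*Proof:* We show that the algorithm must jump along many edges of the grid, since otherwise it would supply a selection that does not exist.

Take a $\kappa$-dimensional $P$ and a map $\psi$ with no $\eta_0$-selection. Triangulate $P$ finely, replace the values of $\psi$ at the vertices by nearby bounded functions, and interpolate linearly. The new map is within $\eta_0/2$ of $\psi$, so by (2) it has no $\eta_0/2$-selection. Subtracting the means of the vertex values does not affect the sets $M_\eta$, as all members of $\mathcal L^\star$ have the same mean. Also $M_{\lambda\eta}(\lambda u)=M_\eta(u)$ for $\lambda>0$. Placing the $K$ vertices at the standard basis vectors, we may therefore assume that $P\subseteq[0,1]^K$ and $\psi(x)=\varphi_x$, with the $\varphi_j$ as in Lemma 3.2, and that $\psi$ has no $\eta$-selection for some $\eta\in(0,1]$.

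Set $\alpha=\eta/(2K)$ and $T=\lceil264K^2m\rho_m/\eta\rceil$. Then $T\ge\sqrt m$ and $\alpha T\ge1$, and $T\le n/4$ for large $m$. Let $g_t$ be the loss function of $f_{S(t)}$, and suppose that (4) holds. Comparing $f_{S(t)}$ with a risk minimizer gives, for every $g\in\mathcal L^\star$,

$$m\big(\mathrm R_D(f_{S(t)})-\mathrm R^\star\big)+2\langle\varphi_t,g_t-g\rangle\le132K^2m\rho_m\le\eta T/2 .\tag{6}$$

Since $\|\varphi_t\|\le2KT$, the excess risk is at most $(4K+1)T/m$, which tends to zero. By (1), for large $m$ each $g_t$ is within $\eta/(8K)$ of some $g_t^\star\in\mathcal L^\star$. Dropping the nonnegative first term of (6) shows that $g^\star_t\in M_{\eta/2}(\varphi_{t/T})$. Hence by (2),

$$g_t^\star\in M_\eta(\varphi_x)\quad\text{whenever}\quad\max_j|t_j/T-x_j|\le\alpha .\tag{7}$$

Call an edge $(t,t')$ *long* if $\|g_t-g_{t'}\|>\alpha$. Let $G:[0,2T]^K\to L^2(D)$ interpolate $t\mapsto g_t$ multilinearly on each unit cube. For each *shift* $v\in\{0,\ldots,\lfloor\alpha T\rfloor\}^K$, consider the continuous map $F_v(x)=G(Tx+v)$ on $P$. The point $Tx+v$ lies in the unit cube with least corner $t=\lfloor Tx\rfloor+v$, and (7) applies to this $t$. If that cube has no long edge, then $F_v(x)$ is within $K\alpha=\eta/2$ of $g_t$, and so within $\eta$ of $g_t^\star$. But $F_v$ is not an $\eta$-selection. For every $v$, therefore, some cube with least corner in $\{\lfloor Tx\rfloor+v:x\in P\}$ has a long edge.

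There are at least $(\alpha T)^K$ shifts. The vector $\lfloor Tx\rfloor$ takes $\mathrm O(T^\kappa)$ values on $P$, and an edge lies in at most $2^K$ cubes. Each long edge thus accounts for $\mathrm O(T^\kappa)$ shifts. With probability at least $1/2$, the number of long edges is consequently $\Omega(T^{K-\kappa})=\Omega(m^{(K-\kappa)/2})$. Comparison with (5) yields an index $i$ for which

$$\Pr\big(\|\ell_{f_S}-\ell_{f_{S^{i,U}}}\|>\alpha\big)\ge c'm^{-\kappa/2}\exp(-Cm\rho_m^2).\tag{8}$$

We pass to CV-stability as in [15, Theorem 3.16]. Let $\beta=\alpha/4$, and let $W\sim D$ be a fresh example. Comparing both $f_S$ and $f_{S^{i,U}}$ with $f_{S^{i,W}}$ shows that

$$\Pr\big(|\ell(f_S,W)-\ell(f_{S^{i,U}},W)|>\alpha/2\big)\le2\delta_m(\beta).$$

On the event in (8), this difference exceeds $\alpha/2$ with conditional probability at least $3\alpha^2/4$, because it is bounded by one and has second moment above $\alpha^2$. The theorem follows. $\square$

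A finite $\mathcal L^\star$ with several members is non-convex and has dimension zero, so $\kappa=1$. Theorem 3.3 thus contains the lower bound of Theorem 2.4, and extends it to all bounded losses and to slack $\mathrm O(m^{-1/2})$.

## IV. Classes and Algorithms Attaining the Lower Bound

Both upper bounds below rest on the same estimate.

*Lemma 4.1:* Let $Y_m$ be a sum of $m$ independent copies of a bounded, mean-zero vector in $\mathbb R^N$ with nonsingular covariance. Fix $A,b>0$ and $1\le k\le N$. Then $\Pr(\operatorname{dist}(Y_m,\Sigma)\le b)=\mathrm O(m^{-k/2})$, uniformly over sets $\Sigma$ such that, for each $R\ge1$, the set $\{y\in\Sigma:|y|\le R\}$ is covered by at most $AR^{N-k}$ unit balls.

*Proof:* By Esseen's concentration inequality [10], a sum of $m$ such vectors lies in any given ball of fixed radius with probability $\mathrm O(m^{-N/2})$, uniformly in the center. Split $Y_m$ into two halves. If $|Y_m-y|\le b+2$, then one half has norm at least $(|y|-b-2)/2$. Applying Hoeffding's inequality to that half and Esseen's to the other gives

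$$\Pr(|Y_m-y|\le b+2)\le Cm^{-N/2}e^{-c|y|^2/m}.$$

The points of $\Sigma$ with norm between $j\sqrt m$ and $(j+1)\sqrt m$ are covered by at most $A((j+1)\sqrt m)^{N-k}$ unit balls whose centers have norm at least $j\sqrt m-1$. Summing over $j\ge0$ completes the proof. $\square$

*Theorem 4.2:* In each case below, $\mathcal H=\mathcal Z$ is a unit sphere and $D$ is uniform. Every implementation of ERM has $\delta_m(\beta)=\Theta(m^{-k/2})$ for each sufficiently small fixed $\beta>0$, and $\kappa=k$.

1. The sphere of $\mathbb R^k$, for any $k\ge1$, with $\ell(h,z)=(1-h^\top z)/2$.
2. The sphere of $\mathbb R^d$, $d\ge2$, with $\ell(h,z)=1-(h^\top z)^2$ and $k=2$.
3. The sphere of $\mathbb C^d$, $d\ge2$, with $\ell(h,z)=1-|h^*z|^2$ and $k=3$.

*Proof:* Every hypothesis minimizes the risk. The losses lie in a bounded subset of a finite-dimensional function space, so $r_m=\mathrm O(m^{-1/2})$. In case 1, $\mathcal L^\star$ is a $(k-1)$-sphere. In the other cases it is a smoothly embedded projective space, hence a neighborhood retract, and its members have equal norms. Since $\pi_1(\mathbb{RP}^{d-1})$ and $\pi_2(\mathbb{CP}^{d-1})$ are nontrivial, Lemma 3.1 gives $\kappa\le k$ in all cases. By Theorem 3.3 it remains to prove the upper bound, which also forces $\kappa\ge k$.

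In case 1, ERM returns $Y/|Y|$, where $Y=\sum_iZ_i$. If $|Y|>b\ge2$, a replacement moves this vector by at most $4/b$. Choose $b$ large and apply Lemma 4.1 with $\Sigma=\{0\}$.

In cases 2 and 3, ERM returns a top eigenvector $h$ of $Y=\sum_i(Z_iZ_i^*-I/d)$. The summands have nonsingular covariance in the space of traceless self-adjoint matrices. Let $h'$ be the output after a replacement, and let $\cos\theta=|h^*h'|$. If $\lambda_1\ge\lambda_2$ are the top eigenvalues of $Y$, optimality of $h'$ gives

$$\lambda_1-2\le h'^*Yh'\le\lambda_1-(\lambda_1-\lambda_2)\sin^2\theta .$$

The loss changes by at most $\sin\theta$ at any point. A change above $\beta$ therefore requires $\lambda_1-\lambda_2\le2/\beta^2$. Then $Y$ is within $2/\beta^2$ of the cone $\Sigma$ of traceless self-adjoint matrices whose top eigenvalue is repeated.

This cone has codimension $k$, by the count of von Neumann and Wigner [16]. Indeed, let $\nu=k-1$ be the real dimension of the field, so that the ambient dimension is $N=d-1+\nu d(d-1)/2$. A member of $\Sigma$ is determined smoothly by a two-dimensional subspace of its top eigenspace and a self-adjoint operator on the complement. These have

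$$2\nu(d-2)+(d-2)+\nu(d-2)(d-3)/2=N-k$$

parameters. The part of $\Sigma$ in the unit ball thus lies in a smooth image of a compact $(N-k)$-manifold with boundary. It is covered by $\mathrm O(R^{N-k})$ balls of radius $1/R$, and after scaling Lemma 4.1 applies. $\square$

Case 1 with $k=1$ is the majority rule studied in [15]. We now show that the exponent in Theorem 3.3 is correct problem by problem. Let $\tau_m=\sqrt{(\log m)/m}$. The algorithm below depends on $D$, which the lower bound also permits. Its retraction onto a skeleton is the device of Federer and Fleming [11].

*Theorem 4.3:* Suppose that $r_m=\mathrm o(\tau_m)$ and that $\mathcal L^\star$ is compact in $L^\infty(D)$. For every integer $1\le k\le\kappa$ and every $\epsilon\in(0,1]$, some algorithm with slack $\epsilon\tau_m$ has $\delta_m(\epsilon)=\mathrm O(m^{-k/2})$.

*Proof:* We first reduce to finitely many statistics. Put $\tau=\tau_m$ and $\eta=\epsilon/(6+4\sqrt k)$. By compactness, $\mathcal Z$ has a finite partition into cells of positive probability whose conditional expectation $\pi$ satisfies $\|g-\pi g\|\le\eta$ on $\mathcal L$. Let $V$ be the space of mean-zero functions that are constant on cells. For $z$ in cell $E$, let $\xi(z)=\mathbf 1_E/D(E)-1\in V$. The vector $\xi(Z)$ is bounded, with mean zero and identity covariance. With $x_s=(m\tau)^{-1}\sum_i\xi(z_i)$,

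$$\mathrm R_s(h)=\mathrm R_D(h)+\tau\langle x_s,\ell_h\rangle+e_s(h),\tag{9}$$

where $e_s(h)$ is the sample mean of $\ell_h-\pi\ell_h$.

Let $X=\sup_h|e_S(h)|$. By (9), $\mathbb EX\le r_m+\sqrt{\dim V/m}=\mathrm o(\tau)$. The functions $\ell_h-\pi\ell_h$ are centered, are bounded by one, and have variance at most $\eta^2$. Bousquet's inequality [3] therefore gives

$$\Pr\Big(X>2\mathbb EX+\eta\sqrt{2y/m}+\tfrac{4y}{3m}\Big)\le e^{-y}.$$

Take $y=k\log m$. By Hoeffding's inequality there is also a fixed cube $Q\subset V$ that contains $x_S$ with probability $1-\mathrm O(m^{-k})$. Call $s$ *typical* if $x_s\in Q$ and $\sup_h|e_s(h)|\le2\eta\sqrt k\,\tau$. Then $S$ is typical with probability $1-\mathrm O(m^{-k})$.

Let $B\ge1$ bound the norm on $Q$. The $L^2$ and $L^\infty$ topologies agree on $\mathcal L^\star$ by compactness. We may thus choose $0<\gamma\le\eta/B$ so that members of $\mathcal L^\star$ within $5\gamma$ in $L^2$ are within $\epsilon$ in $L^\infty$. Triangulate $Q$ with simplices of diameter at most $\eta$, and let $P$ be the union of the simplices of dimension less than $k$. Since $\dim P<\kappa$, the inclusion of $P$ has a $\gamma$-selection $F$.

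Write $x=\sum_\sigma\lambda_\sigma(x)b_\sigma$ in the coordinates of the barycentric subdivision, where $b_\sigma$ is the barycenter of the simplex $\sigma$. Define

$$w(x)=\sum_{\dim\sigma<k}\lambda_\sigma(x),\qquad\Pi(x)=\frac1{w(x)}\sum_{\dim\sigma<k}\lambda_\sigma(x)b_\sigma\quad\text{if }w(x)>0 .$$

The simplices with $\lambda_\sigma(x)>0$ form a chain, so $\Pi(x)\in P$ and $\|\Pi(x)-x\|\le\eta$. The functions $\lambda_\sigma$ and $w$ are Lipschitz. Hence, wherever both sides are defined,

$$\|\Pi(x)-\Pi(x')\|\le C\|x-x'\|/w(x).\tag{10}$$

If $\dim V<k$, then $w\equiv1$. Otherwise $\Sigma=\{w=0\}$ lies in finitely many affine subspaces of codimension $k$. Normalizing the remaining barycentric coordinates shows that $\operatorname{dist}(x,\Sigma)\le w(x)$ whenever $w(x)<1$, and we apply Lemma 4.1 to $m\tau\Sigma$. In either case, for each fixed $b$,

$$\Pr\big(x_S\in Q,\ w(x_S)\le b/(m\tau)\big)=\mathrm O(m^{-k/2}).\tag{11}$$

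Fix a finite $\mathcal H_0\subseteq\mathcal H^\star$ whose losses form a $\gamma$-net of $\mathcal L^\star$. If $m$ is large, $s$ is typical and $w(x_s)>0$, the algorithm returns an $h\in\mathcal H_0$ with $\ell_h$ nearest to $F(\Pi(x_s))$. Otherwise it returns any hypothesis permitted by the slack.

We check the slack in the first case. Let $\mu=\min_{g\in\mathcal L^\star}\langle x_s,g\rangle$. The function $\ell_h$ is within $2\gamma$ of $F(\Pi(x_s))$, and so within $3\gamma$ of $M_\gamma(\Pi(x_s))\subseteq M_{2\eta}(x_s)$. Thus $\langle x_s,\ell_h\rangle\le\mu+5\eta$. On the other hand, every $h'\in\mathcal H$ satisfies

$$\mathrm R_D(h')+\tau\langle x_s,\ell_{h'}\rangle\ge\mathrm R^\star+\tau(\mu-\eta).$$

This is immediate if $\operatorname{dist}(\ell_{h'},\mathcal L^\star)\le\gamma$, and otherwise follows from (1) once $2B\tau\le\zeta$. By (9), $\mathrm R_s(h)-\mathrm R_s(h')\le(6+4\sqrt k)\eta\tau=\epsilon\tau$.

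Finally, suppose that $S$ and $S^{i,U}$ are typical and that $w(x_S)>b/(m\tau)$. A replacement moves $x_S$ by $\mathrm O(1/(m\tau))$. For a large constant $b$ it follows that $w(x_{S^{i,U}})>0$ and, by (10) and uniform continuity, that the two values of $F\circ\Pi$ are within $\gamma$. The two output losses are then within $5\gamma$ in $L^2$, hence within $\epsilon$ almost everywhere. As $\mathcal H_0$ is finite, $U$ almost surely avoids all the exceptional null sets. The result follows from (11). $\square$

*Corollary 4.4:* Under the assumptions of Theorem 4.3, let $\mathcal L^\star$ be non-convex. Every algorithm with slack $\mathrm o(\tau_m)$ has $\delta_m(\beta_m)\ge m^{-\kappa/2-\mathrm o(1)}$ for every sequence $\beta_m\to0$. Some such algorithm has $\delta_m(\beta_m)\le m^{-\kappa/2+\mathrm o(1)}$ for some $\beta_m\to0$.

*Proof:* For the first statement, apply Theorem 3.3 with $m\rho_m^2=\mathrm o(\log m)$. For the second, apply Theorem 4.3 with $k=\kappa$, and let $\epsilon$ decrease to zero slowly enough with $m$. $\square$

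The exponential factor in Theorem 3.3 is also necessary. If $a_m\ge4r_m$, consider an algorithm that returns a fixed risk minimizer whenever slack $a_m$ permits. McDiarmid's inequality gives $\delta_m(0)\le2\exp(-ma_m^2/8)$.

Corollary 4.4 does not say that exact ERM always attains the exponent. For example, replacing the sphere $\mathcal H$ by the ball in case 1 of Theorem 4.2 makes $\mathcal L^\star$ convex, but leaves ERM unchanged except at ties.

## V. Classes with Convex Sets of Risk Minimizers

We now show that a convex set of risk minimizers does not by itself force any jumps. The construction adds one irrelevant feature, and the resulting overfitting acts as a regularizer. It needs a centered feature map whose sum is large on every sample, which is a simple discrepancy bound.

*Lemma 5.1:* There is a map $\chi$ from $[0,1)$ into the unit ball of a Hilbert space, with totally bounded range and mean zero under the uniform distribution, such that for all $x_1,\ldots,x_m$,

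$$\Big|\sum_i\chi(x_i)\Big|\ge\frac{\sqrt{m/2}}{\log_2m+3}.$$

*Proof:* Let $\chi_j(x)\in\mathbb R^{2^j}$ be the indicator vector of the dyadic interval of length $2^{-j}$ containing $x$, with $2^{-j}$ subtracted from each coordinate. Put $\chi=\bigoplus_{j\ge1}\chi_j/(j+1)$. Only the inequality needs proof. If the intervals at level $j$ receive $N_1,N_2,\ldots$ points, then

$$\Big|\sum_i\chi_j(x_i)\Big|^2=\sum_lN_l^2-m^22^{-j}\ge m-m^22^{-j}.$$

Take $j=\lceil\log_2(2m)\rceil$. $\square$

*Theorem 5.2:* Let $\mathcal G$ be a nonempty convex set of functions $\mathcal Z\to[0,1]$, compact in the supremum norm. Suppose that its members have equal means under $D$, and that no two are almost surely equal. Append to each example an independent uniform $x\in[0,1)$. There is a hypothesis space for these examples with

$$\mathcal L^\star=\{(g+2)/6:g\in\mathcal G\}$$

on which ERM is uniformly $\beta_m$-stable, with $\beta_m\to0$. If $\mathcal G$ is finite-dimensional, then for any $\epsilon\in(0,1/2)$ one can arrange $\beta_m=\mathrm O(m^{-1/2+\epsilon})$ and $r_m=\mathrm O(m^{-1/2})$.

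*Proof:* Fix $\epsilon\in(0,1/2)$ and a large $q\ge2$. A hypothesis is a triple $(g,\theta,v)$, where $g\in\mathcal G$, $v$ lies in the Hilbert space of Lemma 5.1, and $|v|\le\theta\le1$. Its loss at $(z,x)$ is defined by

$$6\ell-2=g(z)+(2-\|g\|^2)\big(\theta^q/q-v\cdot\chi(x)\big).$$

This loss lies in $[0,1]$. The loss class is compact in the supremum norm, because the unit ball is weakly compact and $\chi$ has totally bounded range. Since $\chi$ has mean zero, the risk minimizers are exactly the triples $(g,0,0)$.

Given a sample, let $Y=\sum_i\chi(x_i)$. Whatever $g$ is, the empirical risk is minimized by

$$\theta=(|Y|/m)^{1/(q-1)},\qquad v=\theta Y/|Y| .$$

At these values $m\theta^q/q-v\cdot Y=-\Lambda$, where $\Lambda=(1-1/q)\theta|Y|\le|Y|$. For large $q$, Lemma 5.1 gives $\Lambda=\Omega(m^{1/2-\epsilon})$ on every sample. ERM then chooses $g$ to minimize

$$J(g)=\sum_ig(z_i)+\Lambda\|g\|^2 .$$

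Use primes for the corresponding quantities after one replacement. We have $|Y-Y'|\le2$, so $|\theta-\theta'|\le2/|Y|$ and $|v-v'|\le6/|Y|$. Also $|\Lambda-\Lambda'|\le2$, since $\Lambda$ is a maximum of 1-Lipschitz functions of $Y$. By convexity of $\mathcal G$ and optimality of $g$ and $g'$,

$$\Lambda\|g-g'\|^2\le J(g')-J(g)\le(J-J')(g')-(J-J')(g)\le6\|g-g'\|_\infty .$$

Hence $\|g-g'\|\le\sqrt{6/\Lambda}$. Compactness of $\mathcal G$ then gives $\|g-g'\|_\infty\to0$, uniformly over samples. The loss is Lipschitz in $(g,\theta,v)$, which proves the first claim.

If $\mathcal G$ is finite-dimensional, the two norms are equivalent on the span of $\mathcal G-\mathcal G$. The last display then gives $\|g-g'\|_\infty=\mathrm O(1/\Lambda)$, so $\beta_m=\mathrm O(m^{-1/2+\epsilon})$. Finally $\mathbb E|Y|\le\sqrt m$, which together with finite-dimensionality gives $r_m=\mathrm O(m^{-1/2})$. $\square$

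In these examples $\delta_m(\beta_m)=0$, however many risk minimizers there are. By (3), the exponent $1/2$ in $\beta_m$ cannot be increased when $\mathcal G$ has more than one member.
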